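# A Characterization of Linearized Gap Functions for Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Taji and Fukushima showed that the regularized gap function of a variational inequality problem keeps its main properties when the feasible set is replaced by the linearization $T(x)$ of its convex constraints. We ask which other merit functions admit this replacement. We consider, in dimension at least two, all merit functions given by a continuous formula in the vector $F(x)$ and the convex set $T(x)-x$. We test them on the problems that satisfy Slater's condition and in which the Jacobian of $F$ and the Hessians of the constraints are positive definite. We determine exactly when such a function has a continuous descent direction, tangent to $T(x)$ and computed from the same two data. The function must be a generalized gap function, whose value is that of a quasiconcave maximization problem over $T(x)$. If the direction is that of successive quadratic programming, the function must be the one of Taji and Fukushima, up to an increasing change of scale. For formulas whose gradient in $F(x)$ is continuous and nonzero away from solutions, the gap form is also equivalent to the absence of spurious local minimizers on the feasible set. Finally, every unconstrained merit function given by a continuous formula in these two data has a spurious local minimizer for some problem.

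## 1 Introduction

Given a mapping $F:R^n\to R^n$ and a closed convex set $S\subset R^n$, the variational inequality problem asks for a point $x^*\in S$ with

$$\langle F(x^*),x-x^*\rangle\ge 0\quad\text{for all } x\in S. \tag{1}$$

A merit function for (1) is a nonnegative function, on $S$ or on $R^n$, whose zeros are the solutions. We call a local minimizer of a merit function *spurious* if it is not a solution.

Many merit functions are known [6, 10]. One family descends from the gap function of Auslender [3]. It includes the functions studied in [2, 9, 14] and the regularized gap function of Fukushima [7],

$$\hat f(x)=\max\Big\{-\langle F(x),y-x\rangle-\tfrac12\langle y-x,G(y-x)\rangle\ \Big|\ y\in S\Big\}, \tag{2}$$

where $G$ is symmetric and positive definite. Other merit functions are not defined as maxima. Examples are the natural residual, which is the distance from $x$ to the projection of $x-F(x)$ on $S$, and the D-gap function [11, 15], which is a difference of two functions (2). The D-gap function needs no constraints, and all its stationary points solve (1) when $\nabla F$ is positive definite.

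To evaluate any of these functions one has to optimize over $S$. For a set $S=\{x\mid c_i(x)\le0,\ i=1,\dots,m\}$ with convex $c_i$, Taji and Fukushima [13] avoided this by using the polyhedron

$$T(x)=\{y\mid c_i(x)+\langle\nabla c_i(x),y-x\rangle\le0,\ i=1,\dots,m\}. \tag{3}$$

Their linearized gap function is

$$f(x)=\max\Big\{-\langle F(x),y-x\rangle-\tfrac12\langle y-x,G(y-x)\rangle\ \Big|\ y\in T(x)\Big\}. \tag{4}$$

Let $H(x)$ be the maximizer in (4). Under Slater's condition and with $\nabla F$ positive definite, they proved that $f$ has no spurious local minimizer on $S$. They also proved that the successive quadratic programming (SQP) direction $H(x)-x$, which requires no derivative of $F$, is a descent direction of $f$ on $S$. Outside $S$ they added a penalty term $r\sum_i\max(0,c_i(x))$. Bigi and Passacantando [4] extended the construction to equilibrium problems, and closely related directions are used in [1, 16].

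These works treat particular functions, and we know of no converse to them. The substitution of $T(x)$ for $S$, however, makes sense in any merit function. For which ones does it work? In this paper we answer this question for merit functions of the form $\Psi(F(x),T(x)-x)$, where $\Psi$ is continuous in both arguments and $n\ge2$. The test problems are those with positive definite $\nabla F$ and $\nabla^2c_i$ that satisfy Slater's condition.

In Section 2 we show that, if $\Psi$ has a continuous descent direction that is tangent to $T(x)$ and depends on the same data, then

$$\Psi(F(x),T(x)-x)=\sup\{\Gamma(\langle F(x),x-y\rangle,\,y-x)\mid y\in T(x),\ y\ne x\}$$

for a quasiconcave function $\Gamma$, and the direction is a maximizing one. With a mild nondegeneracy condition this becomes an equivalence. No convexity, differentiability or growth of $\Psi$ is assumed. In Section 3 we deduce that the increasing transforms of (4) are the only such merit functions for which the SQP direction always descends.

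Section 4 concerns local minimizers. If the gradient of $\Psi$ in its first argument is continuous and nonzero away from solutions, then the gap form is equivalent to the absence of spurious local minimizers on $S$. The linearized D-gap function and natural residual have spurious local minimizers already on an ellipse. On the whole space, no continuous function of $F(x)$ and $T(x)-x$ is a merit function free of them, so some additional information, such as the penalty term in [13], is indispensable.

Merit functions that use the individual values $c_i(x)$, an objective function, or multipliers as variables lie outside our class. Three devices in the proofs are classical. Lemma 2.5 is an argument of viability type (see [5]). Maximal convex sets are used in Proposition 2.8 as in the Kakutani–Stone separation theorem. Corollary 2.9 derives convexity from continuity of a maximizer, as in the Bunt–Motzkin theorem. Classifications of a similar flavor, for operations on convex sets, appear in [8].

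## 2 Merit Rules and Gap Rules

In this section we describe the merit functions that have a continuous descent direction after linearization. Throughout the paper $n\ge2$, $U$ is the unit sphere of $R^n$, and $[a,b]$ denotes a line segment.

We call a problem $(F,c_1,\dots,c_m)$, $m\ge1$, *admissible* if $F$ is continuously differentiable, the $c_i$ are twice continuously differentiable, $\nabla F(x)$ and all $\nabla^2c_i(x)$ are positive definite for every $x$, and some $\hat x$ is strictly feasible, that is, $c_i(\hat x)<0$ for all $i$. An admissible problem is *quadratic* if $F$ is affine with symmetric Jacobian and the $c_i$ are quadratic. Semidefinite Hessians are allowed in [13]. Excluding them strengthens our necessity statements, and our sufficiency statements are made only for the admissible class.

Let $\mathcal P$ be the family of closed convex subsets of $R^n$ that contain the origin. We give it the topology of Painlevé–Kuratowski convergence, in which $P_k\to P$ means $\operatorname{dist}(y,P_k)\to\operatorname{dist}(y,P)$ for all $y$. We use the following standard facts [12, Chapter 4 and Corollary 11.35].

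- The space $\mathcal P$ is compact and metrizable, polytopes are dense in it, and inclusions are preserved under limits.
- For a polytope $C\in\mathcal P$, the set $Q+sC$ depends continuously on $(Q,s)\in\mathcal P\times R$.
- The polarity $P\mapsto P^\circ=\{b\mid\langle b,d\rangle\le1\text{ for all }d\in P\}$ is a homeomorphism of $\mathcal P$. It reverses inclusions, and $P^{\circ\circ}=P$.

Every nonempty closed subfamily of $\mathcal P$ has a member that is maximal under inclusion. To find one, minimize the continuous function $\int\operatorname{dist}(y,Q)\exp(-\|y\|^2)\,dy$ over the subfamily. Finally, we put

$$\Omega=\{(v,P)\in R^n\times\mathcal P\mid\langle v,d\rangle<0\text{ for some }d\in P\}.$$

**Definition 2.1** A *merit rule* is a continuous function $\Psi:R^n\times\mathcal P\to[0,\infty)$ that is positive exactly on $\Omega$. A *direction rule* is a continuous mapping $e:\Omega\to U$ such that $e(v,P)$ lies in the closed cone generated by $P$.

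If $\Psi$ is a merit rule, then $\Psi(F(x),S-x)$ is a merit function on $S$. For example, (2) comes from

$$f_G(v,P)=\max\Big\{-\langle v,d\rangle-\tfrac12\langle d,Gd\rangle\ \Big|\ d\in P\Big\}. \tag{5}$$

The maximizer $h_G(v,P)$ in (5) is a projection on $P$, so it is continuous, and $h_G/\|h_G\|$ is a direction rule. The natural residual comes from the merit rule $\|h_I\|$, and the D-gap function from $f_{\alpha I}-f_{\beta I}$ with $0<\alpha<\beta$.

For an admissible problem and $x\in S$, we write

$$\psi(x)=\Psi(F(x),T(x)-x),\qquad e(x)=e(F(x),T(x)-x), \tag{6}$$

the latter being defined where $\psi(x)>0$. By [13, Proposition 2.4 and Theorem 2.2], $T$ is continuous and the zeros of $\psi$ are the solutions of (1).

For $u\in U$ and $P\in\mathcal P$, let $\rho_P(u)=\sup\{s\ge0\mid su\in P\}\in[0,\infty]$.

**Definition 2.2** A merit rule $\Psi$ is a *gap rule* if

$$\Psi(v,P)=\max_{u\in U}\ g\big(u,-\langle v,u\rangle,\rho_P(u)\big), \tag{7}$$

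where $g:U\times R\times[0,\infty]\to[0,\infty)$ is continuous, is nondecreasing in its last two arguments, and is positive exactly when both of them are positive.

With $\Gamma(t,d)=g(d/\|d\|,\,t/\|d\|,\,\|d\|)$, formula (7) reads, for $P\neq\{0\}$,

$$\Psi(v,P)=\sup\{\Gamma(-\langle v,d\rangle,d)\mid d\in P,\ d\ne0\}. \tag{8}$$

The rule (5) is a gap rule, with $g(u,\tau,\rho)=\max_{0\le s\le\rho}\{s\tau-\frac12s^2\langle u,Gu\rangle\}$. Every gap rule is quasiconvex in $v$ and nondecreasing in $P$.

At strictly feasible points there are convenient coordinates. For $X=(X_0,\dots,X_m)=(v,b_1,\dots,b_m)\in(R^n)^{m+1}$, put

$$P_X=\{d\mid\langle b_i,d\rangle\le1,\ i=1,\dots,m\}=\big(\operatorname{conv}\{0,b_1,\dots,b_m\}\big)^\circ, \tag{9}$$

and let $\Psi_m(X)=\Psi(v,P_X)$ and $e_m(X)=e(v,P_X)$. The sets $P_X$ are dense in $\mathcal P$, and $(v,P_X)\in\Omega$ if and only if $v\ne0$. At a strictly feasible $x$ we have $\psi(x)=\Psi_m(X(x))$, where

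$$X(x)=(F(x),b_1(x),\dots,b_m(x)),\qquad b_i=\frac{\nabla c_i}{-c_i},\qquad\nabla b_i=\frac{\nabla^2c_i}{-c_i}+b_ib_i^T. \tag{10}$$

Every component of $X(\cdot)$ therefore has a positive definite Jacobian.

Conversely, let $X=(v,b_1,\dots,b_m)$ and symmetric positive definite matrices $M_0,\dots,M_m$ be given. For all large $N$, the problem

$$F(x)=v+NM_0x,\qquad c_i(x)=-1+\langle b_i,x\rangle+\tfrac12\langle x,(NM_i-b_ib_i^T)x\rangle \tag{11}$$

is quadratic, the origin is strictly feasible, and

$$X(x)=X+N(M_0x,\dots,M_mx)+O(\|x\|^2). \tag{12}$$

To choose the matrices we shall use the following fact. If $\langle z,p\rangle>0$, then $Mp=z$ for some symmetric positive definite $M$, for instance $M=I-pp^T/\|p\|^2+zz^T/\langle z,p\rangle$.

**Definition 2.3** The pair $(\Psi,e)$ has the *descent property* for a problem if, at every strictly feasible $x$ that is not a solution, $\psi(x+te(x))<\psi(x)$ for all small $t>0$. The rule $\Psi$ is *nowhere flat* if no $\Psi_m$, $m\ge1$, is constant on a nonempty open set.

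The next theorem is the main result of this section.

**Theorem 2.4** *For a merit rule $\Psi$ and a direction rule $e$, the following are equivalent.*

*(a) The pair $(\Psi,e)$ has the descent property for every admissible problem.*

*(b) The pair $(\Psi,e)$ has the descent property for every quadratic problem.*

*(c) $\Psi$ is a nowhere flat gap rule, and $u=e(v,P)$ attains the maximum in (7) for every $(v,P)\in\Omega$.*

The proof requires three lemmas and a proposition, which will serve again in Section 4. They concern the following monotonicity condition.

**(M)** Let $m\ge1$ and $X,W\in(R^n)^{m+1}$. If every $Y\in[X,X+W]$ satisfies $Y_0\ne0$ and $\langle W_j,e_m(Y)\rangle>0$ for $j=0,\dots,m$, then $\Psi_m(X+W)\le\Psi_m(X)$.

**Lemma 2.5** *Statement (b) of Theorem 2.4 implies* (M).

**Proof.** Let $\delta>0$ be so small that the hypothesis of (M) holds for all $Y$ within distance $\delta$ of $[X,X+W]$. Minimize $\Psi_m(X+sW+Z)$ over the compact set

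$$\{(s,Z)\mid0\le s\le1,\ \|Z\|\le\delta s\}.$$

Suppose that a minimizer has $s<1$, and put $Y=X+sW+Z$ and $u=e_m(Y)$. Choose $M_j$ with $M_ju=W_j$, and form the problem (11) with $Y$ in place of $X$. By (12),

$$X(tu)=X+(s+Nt)W+Z+o(t).$$

For small $t>0$ this point comes from the same compact set, since the bound on $Z$ has grown by $\delta Nt$. By (b) it has a smaller value than $Y$, a contradiction.

Hence $s=1$, and $\Psi_m(X+W+Z)\le\Psi_m(X)$ for some $Z$ with $\|Z\|\le\delta$. It remains to let $\delta\to0$. □

It is convenient to work with polar sets. We write $\Psi^\circ(v,Q)=\Psi(v,Q^\circ)$ and $e^\circ(v,Q)=e(v,Q^\circ)$.

**Lemma 2.6** *Assume* (M), *and let $(v,Q^\circ)\in\Omega$. Let each of the vectors $w,u_1,\dots,u_k$ either be zero or have a positive inner product with $\bar e=e^\circ(v,Q)$. Put $C=\operatorname{conv}\{0,u_1,\dots,u_k\}$. Then $s\mapsto\Psi^\circ(v+sw,Q+sC)$ is nonincreasing on a neighborhood of $s=0$.*

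**Proof.** Let $\mathcal N$ be the open set of pairs at which $e^\circ$ is defined and has a positive inner product with $\bar e$ and with each nonzero vector among $w,u_1,\dots,u_k$. There is an $s_0>0$ such that $(v+sw,Q'+sC)\in\mathcal N$ for $|s|\le s_0$ and all $Q'$ near $Q$.

Take such a $Q'$ of the form $\operatorname{conv}\{b_1,\dots,b_l\}$ with $b_1=0$, and put $u_0=0$. Then

$$Q'+sC=\operatorname{conv}\{b_i+su_j\mid1\le i\le l,\ 0\le j\le k\}.$$

Thus $\Psi^\circ(v+sw,Q'+sC)=\Psi_m(X+sW)$, where $m=l(k+1)$ and each component of $W$ is one of $w,u_0,\dots,u_k$.

Add $\eta\bar e$ to every component of $W$, and call the result $W^\eta$. For small $\eta>0$, the pairs corresponding to $X+sW^\eta$, $|s|\le s_0$, still lie in $\mathcal N$. By (M), $\Psi_m(X+sW^\eta)$ is nonincreasing on $[-s_0,s_0]$. Let $\eta\to0$, and then $Q'\to Q$. □

For $u\in U$ and $\rho\in[0,\infty]$, let $J(u,\rho)=\{su\mid s\in R,\ 0\le s\le\rho\}$. This set depends continuously on $(u,\rho)$. For $\rho>0$ its polar is the half-space $E_{1/\rho}$, where $E_\kappa=\{b\mid\langle b,u\rangle\le\kappa\}$.

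**Lemma 2.7** *Assume* (M). *The function $g(u,\tau,\rho)=\Psi(-\tau u,J(u,\rho))$ has the properties required of $g$ in Definition 2.2, and*

$$\Psi(v,J(u,\rho))=g(u,-\langle v,u\rangle,\rho)\quad\text{for all }v. \tag{13}$$

**Proof.** Continuity and the condition for positivity follow from Definition 2.1. Let $\rho>0$ and $J=J(u,\rho)$. If $\langle v,u\rangle\ge0$, then $\Psi(v,J)=0$. Otherwise $e(v,J)=u$, since $u$ is the only unit vector in the cone generated by $J$.

Lemma 2.6 with $C=\{0\}$ now shows that $\Psi(v',J)\le\Psi(v,J)$ whenever $\langle v'-v,u\rangle>0$. By continuity the same holds when $\langle v'-v,u\rangle=0$. This gives (13) and the monotonicity in $\tau$.

Next, $E_\kappa+s[0,u]=E_{\kappa+s}$ for $s\ge0$. Lemma 2.6 gives $\Psi^\circ(v,E_{\kappa+s})\le\Psi^\circ(v,E_\kappa)$ for every $\kappa\ge0$ and all small $s>0$. A continuous function of $\kappa$ with this property is nonincreasing, so $g$ is nondecreasing in $\rho$. □

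**Proposition 2.8** *If a merit rule $\Psi$ and a direction rule $e$ satisfy* (M), *then $\Psi$ is a gap rule.*

**Proof.** We prove (7) with the function $g$ of Lemma 2.7. Both sides vanish outside $\Omega$, so we fix $(v,P)\in\Omega$ and put $\sigma=\Psi(v,P)$.

*Step 1. Some term in (7) is at least $\sigma$.* Let $Q$ be a maximal member of the closed family

$$\{Q\in\mathcal P\mid Q\supset P^\circ,\ \Psi^\circ(v,Q)\ge\sigma\},$$

and let $u=e^\circ(v,Q)$. Take any $z$ with $\langle z,u\rangle>0$. By Lemma 2.6, $Q-s[0,z]$ belongs to the family for small $s>0$, so it equals $Q$. Hence $Q$ contains the ray spanned by $-z$, and $\langle z,d\rangle\ge0$ for all $d\in Q^\circ$.

Since $z$ was arbitrary, $Q^\circ=J(u,\rho)$ for some $\rho$. Moreover $\rho\le\rho_P(u)$, because $Q^\circ\subset P$. By Lemma 2.7,

$$\sigma\le\Psi(v,J(u,\rho))\le g(u,-\langle v,u\rangle,\rho_P(u)).$$

*Step 2. Reduction to a line.* Let $u\in U$ satisfy $\langle v,u\rangle<0$ and $\rho:=\rho_P(u)>0$. The terms of (7) for all other $u$ vanish. We show that

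$$\Psi\big(v,\,J(u,\rho)\cup J(-u,\rho')\big)\le\Psi(v,P)\quad\text{for some }\rho'\in[0,\rho_P(-u)]. \tag{14}$$

Put $\kappa=1/\rho$, so that $P^\circ\subset E_\kappa$. Take a basis $w_1,\dots,w_{n-1}$ of $u^\perp$ and a number $\delta>0$, and let

$$C=\operatorname{conv}\{0,\ \delta u\pm w_1/\delta,\ \dots,\ \delta u\pm w_{n-1}/\delta\}.$$

For $0\le r\le1$, define

$$\mathcal F_r=\{Q\in\mathcal P\mid P^\circ+rC\subset Q\subset E_{\kappa+r\delta},\ \Psi^\circ(v,Q)\le\sigma\}.$$

The pairs $(r,Q)$ with $Q\in\mathcal F_r$ form a compact set, which contains $(0,P^\circ)$. Let $r$ be the largest number for which $\mathcal F_r$ is nonempty, and let $Q$ be a maximal member of $\mathcal F_r$. The set $Q^\circ$ contains a positive multiple of $u$, so $\bar e=e^\circ(v,Q)$ is defined.

We claim that $\bar e=u$. Otherwise $z=\bar e-u$ satisfies $\langle z,\bar e\rangle>0>\langle z,u\rangle$. For small $s>0$, the first inequality and Lemma 2.6 give $\Psi^\circ(v,Q+s[0,z])\le\sigma$, while the second gives $Q+s[0,z]\subset E_{\kappa+r\delta}$. By maximality, $Q+s[0,z]=Q$. Thus $Q$ contains the ray spanned by $z$, and $\langle z,d\rangle\le0$ on $Q^\circ$. But $\bar e$ lies in the closed cone generated by $Q^\circ$, so $\langle z,\bar e\rangle\le0$. This contradiction proves the claim.

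It follows that every nonzero vertex of $C$ has a positive inner product with $\bar e$. If $r<1$, Lemma 2.6 would give $Q+sC\in\mathcal F_{r+s}$ for small $s>0$. Therefore $r=1$.

Now let $\delta\to0$, and let $Q'$ be a cluster point of the sets $Q$ so obtained. For fixed $s\ge0$ and small $\delta$, the set $C$ contains $s\delta^2u\pm sw_j$. Hence $Q'$ contains $u^\perp$. Also $P^\circ\subset Q'\subset E_\kappa$ and $\Psi^\circ(v,Q')\le\sigma$. The polar of $Q'$ thus lies between $J(u,\rho)$ and the intersection of $P$ with the line spanned by $u$. This is (14).

*Step 3. Removal of $J(-u,\rho')$.* As $n\ge2$, there is a unit vector $w$ orthogonal to $u$. The parallelograms

$$P_k=J(u,\min\{\rho,k\})+\big[\,0,\ w/k-\min\{\rho',k\}\,u\,\big]$$

converge to $J(u,\rho)\cup J(-u,\rho')$. They satisfy $\rho_{P_k}(u)=\min\{\rho,k\}$ and $\rho_{P_k}(-u)=0$. Step 2, applied to $P_k$, therefore gives

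$$\Psi(v,J(u,\min\{\rho,k\}))\le\Psi(v,P_k).$$

Letting $k\to\infty$ and using (13) and (14), we obtain $g(u,-\langle v,u\rangle,\rho)\le\sigma$. Together with Step 1, this proves (7). □

**Proof of Theorem 2.4.** We begin with an observation on gap rules. By (9),

$$1/\rho_{P_X}(u)=\max\{0,\langle b_1,u\rangle,\dots,\langle b_m,u\rangle\}.$$

The term of (7) indexed by $u$ is thus nonincreasing in each $\langle X_j,u\rangle$. Consequently, if $u$ attains the maximum at $Y$, then

$$\langle Y'_j-Y_j,u\rangle\le0\ \text{ for all }j\quad\Longrightarrow\quad\Psi_m(Y')\ge\Psi_m(Y). \tag{15}$$

Clearly (a) implies (b). Assume (b). By Lemma 2.5 and Proposition 2.8, $\Psi$ is a gap rule. By (b) and (11), $\Psi_m$ takes smaller values arbitrarily near any $X$ with $X_0\ne0$, so $\Psi$ is nowhere flat.

Let $X_0\ne0$, and suppose that some $u\ne e_m(X)$ attains the maximum at $X$. The inequalities

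$$\langle W_j,e_m(X)\rangle>0>\langle W_j,u\rangle,\qquad j=0,\dots,m,$$

hold for $W_j=e_m(X)-u$, and hence on a small closed ball of vectors $W$. For small $t>0$ and all $W$ in this ball, (M) and (15) give $\Psi_m(X+tW)=\Psi_m(X)$. This is impossible, so $e_m(X)$ is the only maximizer.

For a general $(v,P)\in\Omega$, take sets $P_k\to P$ of the form (9). Then $u_k=e(v,P_k)$ tends to $u=e(v,P)$, and along a subsequence $\rho_{P_k}(u_k)$ tends to some $\rho\le\rho_P(u)$. In the limit, $\Psi(v,P)=g(u,-\langle v,u\rangle,\rho)$. Hence $u$ is a maximizer, and (c) holds.

Finally assume (c). Let $x$ be a strictly feasible point of an admissible problem that is not a solution, and put $X=X(x)$ and $u=e(x)$. By (10),

$$X^t:=X(x+tu)=X+tW+o(t),\qquad\langle W_j,u\rangle>0\ \text{ for all }j.$$

Let $Y=X+\frac t2W'$, where $W'$ ranges over a fixed small ball around $W$. For small $t>0$, continuity of $e_m$ gives

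$$\langle Y_j-X^t_j,e_m(X^t)\rangle<0\quad\text{and}\quad\langle X_j-Y_j,e_m(Y)\rangle<0\quad\text{for all }j.$$

By (15), $\Psi_m(X^t)\le\Psi_m(Y)\le\Psi_m(X)$. If $\Psi_m(X^t)=\Psi_m(X)$, then $\Psi_m$ is constant on a ball. Therefore $\psi(x+tu)<\psi(x)$, and (a) holds. □

Although no convexity was assumed, the subproblem (8) turns out to have it.

**Corollary 2.9** *Under the conditions of Theorem 2.4, $\Gamma$ is quasiconcave on every convex subset of $R\times(R^n\setminus\{0\})$. In particular, for $(v,P)\in\Omega$, the value $\Psi(v,P)$ is the supremum of a quasiconcave function over the convex set $\{d\in P\mid\langle v,d\rangle<0\}$.*

**Proof.** Write $(t_s,d_s)=(1-s)(t_0,d_0)+s(t_1,d_1)$, and suppose that for some $\theta\in(0,1)$

$$\Gamma(t_\theta,d_\theta)<\sigma:=\min\{\Gamma(t_0,d_0),\Gamma(t_1,d_1)\}.$$

By continuity we may assume that $d_0$ and $d_1$ are linearly independent. Let $P=\operatorname{conv}\{0,d_0,d_1\}$. Choose $v_\xi$, affine in $\xi\in R$, such that $-\langle v_\xi,d_s\rangle=t_s+\xi(s-\theta)$ for all $s$. Using $d_1$ in (8) when $\xi\ge0$, and $d_0$ when $\xi\le0$, we get $\Psi(v_\xi,P)\ge\sigma>0$.

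The vector $e(v_\xi,P)$ is a positive multiple of $d_s$ for some $s=s(\xi)\in[0,1]$, which is continuous in $\xi$. By Theorem 2.4(c),

$$\Gamma(t_s+\xi(s-\theta),d_s)\ge\sigma\quad\text{for }s=s(\xi).$$

So $s(\xi)$ never equals $\theta$, and by symmetry we may assume that $s(\xi)<\theta$ for all $\xi$. Let $\xi\to+\infty$. The first argument of $\Gamma$ must stay positive, which forces $s(\xi)\to\theta$. Monotonicity gives $\Gamma(t_{s(\xi)},d_{s(\xi)})\ge\sigma$, and in the limit $\Gamma(t_\theta,d_\theta)\ge\sigma$, a contradiction. □

**Remark 2.10** The regularizing terms in [2, 9, 14] may depend on $x$ as well as on $y-x$. Allowing this produces nothing but gap rules. Suppose that $\Psi$ and $e$ have $x$ as a further argument, are jointly continuous, and satisfy (b). Fix $x_0$. In the proof of Lemma 2.5, minimize over $(s,Z,x)$ subject to $\|Z\|+\|x-x_0\|\le\delta s$, center the problem (11) at $x$, and take $N>1/\delta$. This yields (M) for the rules frozen at $x_0$. By Proposition 2.8, $\Psi(x_0,\cdot,\cdot)$ is a gap rule for every $x_0$.

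**Remark 2.11** Theorem 2.4 fails for $n=1$. Let $\omega(\rho)=\rho/(1+\rho)$, with $\omega(\infty)=1$, and let $u=-\operatorname{sign}v$. The rule $|v|\,\omega(\rho_P(u))/(1+\omega(\rho_P(-u)))$ has the descent property with the direction $u$, by (10). It is not nondecreasing in $P$, so it is not a gap rule.

## 3 The Successive Quadratic Programming Direction

In this section we fix the direction and look for the merit function. Let $G$ be symmetric and positive definite, and write $h=h_G$. Then $h(F(x),T(x)-x)$ is the SQP direction $H(x)-x$. The next theorem shows that it determines the linearized gap function (4).

**Theorem 3.1** *Let $\Psi$ be a merit rule. The pair $(\Psi,h/\|h\|)$ has the descent property for every quadratic problem if and only if $\Psi=\phi\circ f_G$ for a continuous, strictly increasing function $\phi$ with $\phi(0)=0$.*

**Proof.** Sufficiency follows from [13, Lemma 2.11], which states that $f'(x;d)\le-\langle d,\nabla F(x)d\rangle$ for $x\in S$ and $d=H(x)-x$.

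For necessity, Lemma 2.5 and Theorem 2.4 provide (M) and statement (c). The latter has the following consequence, for $(v,P),(v,P')\in\Omega$ and $u=h(v,P)/\|h(v,P)\|$:

$$h(v,P)=h(v,P'),\ \ \rho_P(u)=\rho_{P'}(u)\quad\Longrightarrow\quad\Psi(v,P)=\Psi(v,P'),\ \ f_G(v,P)=f_G(v,P'). \tag{16}$$

First let $P=\{d\mid\langle b,d\rangle\le1\}$, where $b=0$ is allowed. The function $k(v)=f_G(v,P)$ is convex and continuously differentiable, with $\nabla k(v)=-h(v,P)$ and $k(0)=0$. For $v\ne0$ it satisfies $\langle\nabla k(v),v\rangle\ge k(v)>0$. Hence $v\mapsto(v/\|v\|,k(v))$ is a $C^1$ diffeomorphism of $R^n\setminus\{0\}$ onto $U\times(0,\infty)$.

Suppose that $k(v)>k(v')>0$. Since $U$ is connected, there is a $C^1$ path $\gamma$ from $v$ to $v'$ along which $k$ has a negative derivative, that is, $\langle\gamma',h(\gamma,P)\rangle>0$. The same strict inequality holds along the edges of a sufficiently fine inscribed polygon. Lemma 2.6 with $C=\{0\}$ then gives $\Psi(v',P)\le\Psi(v,P)$. By continuity this also holds when $k(v)=k(v')$. Thus $\Psi(\cdot,P)=\phi_P\circ k$ for a continuous nondecreasing function $\phi_P$.

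Choose $u\in U$ with $\langle b,u\rangle\le0$, and let $v=-sGu$ with $s>0$. Then $h(v,P)=su=h(v,R^n)$ and $\rho_P(u)=\infty$. As $s$ varies, $k(v)$ takes all positive values. By (16), $\phi_P$ equals $\phi:=\phi_{R^n}$.

Now let $P$ be any set of the form (9), and let $v\ne0$. Put $d=h(v,P)$, $u=d/\|d\|$ and $a=-(v+Gd)$. We define a set $P'\supset P$ as follows.

- If $a\ne0$, let $P'=\{y\mid\langle a,y-d\rangle\le0\}$. It contains $P$ by the optimality condition for (5).
- If $a=0$ and $\rho_P(u)<\infty$, let $P'$ be a half-space supporting $P$ at $\rho_P(u)u$.
- If $a=0$ and $\rho_P(u)=\infty$, let $P'=R^n$.

In each case $P'$ is of the type already treated, $h(v,P')=d$, and $\rho_{P'}(u)=\rho_P(u)$. By (16),

$$\Psi(v,P)=\Psi(v,P')=\phi(f_G(v,P'))=\phi(f_G(v,P)).$$

By density, $\Psi=\phi\circ f_G$ everywhere. Since $\Psi$ is nowhere flat, $\phi$ is not constant on any interval, so it is strictly increasing. □

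## 4 Local Minimizers

So far a descent direction has been part of the hypothesis. We now ask only that there be no spurious local minimizers, and obtain a converse to [13, Theorem 2.10]. We call a merit rule *regular* if its gradient $\nabla_v\Psi$ with respect to $v$ exists, is continuous and does not vanish on $\Omega$. The rule $f_G$ is regular, since $\nabla_vf_G=-h_G$.

**Theorem 4.1** *For a regular merit rule $\Psi$, the following are equivalent.*

*(a) For every admissible problem, every local minimizer of $\psi$ on $S$ solves (1).*

*(b) $\Psi$ is a gap rule.*

Recall that $\zeta$ is a *proximal subgradient* of a continuous function $\varphi$ at $X$ if, for some constant $\mu$,

$$\varphi(Y)\ge\varphi(X)+\langle\zeta,Y-X\rangle-\mu\|Y-X\|^2\quad\text{for all }Y\text{ near }X. \tag{17}$$

We use the mean value inequality [5, Section 3.2] in the following form. If $\varphi(X+W)>\varphi(X)$, then at points arbitrarily close to $[X,X+W]$ there are proximal subgradients $\zeta$ with $\langle\zeta,W\rangle>0$. Below, $\chi$ is a fixed smooth function on $R^n$ with compact support, equal to $1$ near the origin.

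**Proof of Theorem 4.1.** Put $e=-\nabla_v\Psi/\|\nabla_v\Psi\|$, which is continuous on $\Omega$. Assume (a). By Proposition 2.8, it suffices to show that $e$ is a direction rule and that (M) holds.

Suppose that $e(v,P)$ is not in the closed cone generated by $P$, and put $p=\nabla_v\Psi(v,P)$. By separation, there is a $z$ with $\langle z,p\rangle>0$ and $\langle z,d\rangle\ge0$ on $P$. Approximate $P$ from inside by a polytope, shift its nonzero vertices slightly in the direction $z$, and add $n$ short independent vertices having positive inner products with $z$. By continuity we may thus assume that

$$P=\{d\mid\langle a_i,d\rangle\le\beta_i,\ i=1,\dots,m\},\qquad a_i\ne0,$$

has nonempty interior, and that $\langle z,d\rangle\ge\kappa\|d\|$ on $P$ for some $\kappa>0$.

Choose a symmetric positive definite $M$ with $Mp=z$. There is a $\delta>0$ such that

$$\Psi(v+M\xi,P)\ge\Psi(v,P)+\kappa\|\xi\|/2$$

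for all $\xi$ in the cone generated by $P$ with $\|\xi\|\le\delta$. Consider the admissible problem

$$F(x)=v+NMx,\qquad c_i(x)=\langle a_i,x\rangle-\beta_i+\|x\|^2.$$

Here $0\in S\subset P=T(0)$. Since $T$ is continuous, $\psi(x)-\Psi(v+NMx,P)$ tends to zero as $N\to\infty$, uniformly on $B_N=\{x\in S\mid\|x\|\le\delta/N\}$. For large $N$, therefore, $\psi$ is positive on $B_N$ and exceeds $\psi(0)$ where $\|x\|=\delta/N$. Its minimizer over $B_N$ contradicts (a). So $e$ is a direction rule.

Next let $\zeta=(p_0,\dots,p_m)$ be a proximal subgradient of $\Psi_m$ at a point $X$ with $X_0\ne0$. Then $p_0=\nabla_v\Psi(X_0,P_X)\ne0$. We claim that every $p_i$ is a nonnegative multiple of $p_0$.

If some $p_i$ is not, then $z=p_0/\|p_0\|-p_i/\|p_i\|$ satisfies $\langle z,p_0\rangle>0>\langle z,p_i\rangle$. For $j\ne0,i$ put $M_j=\eta I$ with $\eta>0$ small. Then choose symmetric positive definite $M_i$ and $M_0$ with

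$$M_ip_i=-z,\qquad M_0p_0=z-\eta\sum_{j\ne0,i}p_j.$$

Thus $\sum_jM_jp_j=0$. Form the problem (11), and add $K\chi(x/\delta)\|x\|^2p_0$ to $F$. The Jacobian of the added term is $O(K\delta)$, so for each $K$ the problem is admissible when $\delta$ is small. By (12) and (17), the first order terms cancel and

$$\psi(x)-\psi(0)\ge(K\|p_0\|^2-K_0)\|x\|^2+o(\|x\|^2),$$

where $K_0$ does not depend on $K$. For large $K$ the origin is a spurious local minimizer. This proves the claim.

Under the hypothesis of (M), the claim gives $\langle\zeta,W\rangle\le0$ for all proximal subgradients at points near $[X,X+W]$. The mean value inequality now yields (M), and (b) follows.

Conversely, assume (b). If $u$ attains the maximum in (7) at $(v,P)\in\Omega$, then $\Psi(v+w,P)\ge\Psi(v,P)$ whenever $\langle w,u\rangle\le0$. Hence $u=e(v,P)$. Applying this to $g(u,\tau,\rho)=\Psi(-\tau u,J(u,\rho))$, we find that $\partial g/\partial\tau=\|\nabla_v\Psi\|>0$ for $\tau,\rho>0$.

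Let $x\in S$ be a point of an admissible problem that is not a solution, and put $u=e(x)$. Since $g$ is continuous and vanishes for $\rho=0$, there is an $s_0>0$ such that $\rho_{T(y)-y}(e(y))\ge s_0$ for all $y\in S$ near $x$.

Let $w=u+\eta(\hat x-x)$ with $\eta>0$, and $x_t=x+tw$. If $c_i(x)=0$, then $\langle\nabla c_i(x),u\rangle\le0$, and so $\langle\nabla c_i(x),w\rangle<0$. Thus $x_t\in S$ for small $t>0$. Put $u_t=e(x_t)$ and $\rho_t=\rho_{T(x_t)-x_t}(u_t)$, and note that $u_t\to u$ as $t\to0$.

We claim that, if first $\eta$ and then $t$ are taken small, then

$$c_i(x)+s\langle\nabla c_i(x),u_t\rangle\le0\quad\text{for all }i\text{ and all real }s\in[s_0,\rho_t]. \tag{18}$$

This is clear if $\langle\nabla c_i(x),u\rangle<0$. Otherwise consider $\ell(r)=c_i(x_r)+s\langle\nabla c_i(x_r),u_t\rangle$ for $0\le r\le t$. We have

$$\ell'(r)=\langle\nabla c_i(x_r),w\rangle+s\langle w,\nabla^2c_i(x_r)u_t\rangle.$$

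Since $\langle\nabla c_i(x),u\rangle\ge0$ and $\langle u,\nabla^2c_i(x)u\rangle>0$, this derivative is positive for all $s\ge s_0$ when $\eta$ and $t$ are small. Hence $\ell(0)\le\ell(t)\le0$, which is (18).

By (18), $\rho_t\le\rho_{T(x)-x}(u_t)$. Also $\langle F(x_t)-F(x),u_t\rangle>0$ for small $\eta$ and $t$, because $\nabla F(x)$ is positive definite. Therefore

$$\psi(x_t)=g(u_t,-\langle F(x_t),u_t\rangle,\rho_t)<g(u_t,-\langle F(x),u_t\rangle,\rho_t)\le\psi(x),$$

and $x$ is not a local minimizer. □

**Remark 4.2** Neither regularity in Theorem 4.1 nor continuity of $e$ in Theorem 2.4 can be omitted. Take $G_1=\operatorname{diag}(1,9)$ and $G_2=\operatorname{diag}(9,1)$, and let $\Psi=\min\{f_{G_1},f_{G_2}\}$. This rule has no spurious local minimizers on $S$, and the SQP direction of a term attaining the minimum is a descent direction. However, $\Psi(\cdot,R^2)$ is not quasiconvex, so $\Psi$ is not a gap rule.

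The rules of the D-gap function and of the natural residual are not regular. We treat them directly.

**Example 4.3** Let $n=2$, $m=1$ and

$$F(x)=\begin{pmatrix}-3+x_1-9x_2\\ \frac14+9x_1+x_2\end{pmatrix},\qquad c(x)=-1+x_1+x_1^2+x_1x_2+\tfrac12x_2^2 .$$

The problem is admissible, and the origin is strictly feasible and is not a solution. Near the origin, the linearized constraint is active in (5) for $G=\gamma I$ with $0<\gamma\le2$. Splitting $d$ into its components parallel and orthogonal to $\nabla c(x)$, we find that at $(F(x),T(x)-x)$

$$\|h_I\|^2=q(x),\qquad f_{I/2}-f_{2I}=\tfrac34q(x),\qquad q=\frac{c^2+\det(\nabla c,F)^2}{\|\nabla c\|^2}.$$

Here $4\det(\nabla c,F)=1+50x_1+17x_2+68x_1^2+76x_1x_2+40x_2^2$, and expansion gives

$$16\|\nabla c(x)\|^2\Big(q(x)-\frac{17}{16}\Big)=2535x_1^2+1718x_1x_2+319x_2^2+O(\|x\|^3).$$

The quadratic form on the right is positive definite. The origin is thus a spurious strict local minimizer of both the linearized natural residual and the linearized D-gap function. Without linearization, the D-gap function of this problem has no stationary point other than the solution [15].

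The attraction of the D-gap function is that it is minimized without constraints. One may hope that some other formula in $F(x)$ and $T(x)-x$ does the same, and so replaces the penalty function of [13]. The last theorem rules this out, with no regularity assumption.

**Theorem 4.4** *Let $\Theta(v,P)\ge0$ be defined and continuous for $v\in R^n$ and nonempty closed convex $P\subset R^n$. Suppose that $\Theta(v,P)=0$ exactly when $0\in P$ and $\langle v,d\rangle\ge0$ for all $d\in P$. Then, for some admissible problem with one constraint, $\Theta(F(x),T(x)-x)$ has a strict local minimizer outside $S$.*

**Proof.** For $b\ne0$, put $k(v,b)=\Theta(v,\{d\mid\langle b,d\rangle\le-1\})$. This function is continuous and positive. Fix $u\in U$. As $r\to\infty$,

$$k(0,ru)\to\Theta(0,\{d\mid\langle u,d\rangle\le0\})=0.$$

We can therefore choose $r>1$ and $\eta>0$ with $k(0,ru)+\eta r<k(0,u)$. The function

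$$k(v,b)+\eta\|b\|+L\Big(\|v\|^2+\big\|\,b/\|b\|-u\,\big\|^2\Big)$$

attains its minimum on $\{\|b\|\ge1\}$, and this minimum is at most $k(0,ru)+\eta r$. For large $L$ a minimizer has $\|b\|>1$. Otherwise such minimizers would tend to $(0,u)$ as $L\to\infty$, contrary to the choice of $r$ and $\eta$.

At such a minimizer $(v,b)$, the negative gradient of the two added terms is a proximal subgradient $(p,q)$ of $k$. It satisfies $\langle q,b\rangle=-\eta\|b\|\ne0$. For small $\varepsilon>0$, the vector $z=\langle b,q\rangle b-\varepsilon p$ has $\langle z,q\rangle>0$. Choose a symmetric positive definite $M$ with $Mq=z$, so that

$$\varepsilon p+(M-bb^T)q=0. \tag{19}$$

Define $F(x)=v+\varepsilon x$ and

$$c(x)=1+\langle b,x\rangle+\delta\sqrt{\delta^2+\langle x,Mx\rangle}-\delta^2+K\chi(x/\delta')\langle q,x\rangle\|x\|^2 .$$

Fix $\delta>0$ so small that $\delta\sqrt{\langle b,Mb\rangle}<\|b\|^2$. Then $c(-tb)<0$ for large $t$. The square root term has a positive definite Hessian everywhere. The Hessian of the last term is $O(K\delta')$ and is supported near the origin. Hence, for each $K$, the problem is admissible when $\delta'$ is small.

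Near the origin $c$ is positive, and $\Theta(F(x),T(x)-x)=k(F(x),\beta(x))$, where

$$\beta(x)=\frac{\nabla c(x)}{c(x)}=b+(M-bb^T)x+\beta_2(x)+K\big(\|x\|^2q+2\langle q,x\rangle x\big)+O(\|x\|^3).$$

Here $\beta_2$ is homogeneous quadratic and does not depend on $K$. By (17) and (19),

$$k(F(x),\beta(x))-k(v,b)\ge(K\|q\|^2-K_0)\|x\|^2+o(\|x\|^2),$$

with $K_0$ independent of $K$. For large $K$, the infeasible point $x=0$ is a strict local minimizer. □
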